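# Universal Bounds on the Democracy Deficit in Two-Tier Voting Systems with Positively Coupled Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a weighted council can represent voters who influence each other within and across groups. The voters follow an Ising model with non-negative couplings and no external field. Each representative follows the majority of their group and abstains in case of a tie. Each group is weighted by the average size of its winning margin.

For every multi-group mean-field model with non-negative couplings, we prove that the democracy deficit is at most $1-2/\pi$ times the variance of the popular vote. This holds for any number of groups, any finite populations and any coupling strength. The constant is optimal and is approached by independent voters. If the groups have arbitrary internal networks and interact through their margins, the optimal constant is $1/2$.

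For arbitrary networks across borders, no constant below $1$ works for all numbers of groups under the majority rule. A correlation inequality for Ising ferromagnets shows that suitable abstention thresholds restore the bound $1/2$, for every network with non-negative couplings and every partition into groups. With a negative coupling, the majority rule admits no constant below $1$ even for two mean-field groups.

Keywords: two-tier voting systems, democracy deficit, square root law, mean-field models, correlation inequalities

2020 Mathematics Subject Classification: 91B12, 91B14, 82B20, 60E15

## 1 Introduction

This article is about the accuracy of indirect democracy. A population consists of $M$ groups, such as the member states of a union. Each group has one representative, who casts a weighted vote in a council. The *democracy deficit* is the mean squared difference between the council vote and the result a referendum would have had. We divide it by the variance of the referendum result. This relative deficit is $0$ for a perfect council and $1$ for a council whose weights are all zero.

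For independent voters, the best weights obey the square root law of Penrose [18] and of Felsenthal and Machover [4]. Kirsch [9] allowed arbitrary dependence inside each group. He showed that, if different groups are independent, the optimal weight of a group is its expected absolute margin (see also [7, Proposition 3.3]). Kirsch and Langner [10] evaluated the resulting deficit in several models, and [1] treats the estimation of such weights from data.

Kirsch and Toth studied dependence between groups, first through a common bias [11] and then through direct interaction in a multi-group mean-field model [12]. In [12], the number of groups is fixed and the populations tend to infinity. The optimal weights are worked out for three families of coupling matrices, away from the critical regime. They depend on the couplings between groups, and their form changes from one family and regime to the next.

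As [9] and [12] both point out, a constitution must outlast the correlations that prevail when it is written. Its designer therefore needs to know two things. Can a weighted council be relied upon at all, whatever the interactions turn out to be? If so, can the weights be chosen without knowing how the groups influence each other?

We answer these questions for voters who tend to agree with each other, that is, for Ising ferromagnets. The table gives the supremum, over each class of models, of the smallest attainable relative deficit.

| Couplings | Representatives follow | Worst case |
|---|---|---|
| non-negative, mean-field | simple majority | exactly $1-2/\pi$ |
| non-negative, arbitrary within groups, mean-field between groups | simple majority | exactly $1/2$ |
| non-negative, arbitrary | simple majority | at least $M/(M+1)$ |
| non-negative, arbitrary | abstention thresholds | at most $1/2$ |
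| non-negative, arbitrary | approval thresholds, no abstention | at most $2/3$ |
| mean-field, two hostile groups | simple majority | $1$ |

All upper bounds hold for finite populations and are uniform in $M$ and in the couplings. They are achieved by rules which use, for each group, only the distribution of its own margin. In the two threshold cases these rules are randomised, and fixed thresholds exist if they may depend on the whole model. The first row contains the friendly world of [12] in all three regimes. We know of no earlier bound on the deficit of interacting groups with this uniformity.

The proofs use the FKG and GHS inequalities and the Lee–Yang theorem. From the last of these we derive Theorem 10: a certain bounded function of a group's margin keeps at least half of the margin's covariance with *every* voter, inside or outside the group. Newman [17] and Havrilla, Nayar and Tkocz [8] previously used the Lee–Yang property to compare moments of a single sum of spins. For a single sum of independent weighted signs, the constant $1/2$ goes back to Szarek [20].

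Section 2 fixes the notation and recalls the case of independent groups. Section 3 treats groups coupled through their margins, Section 4 arbitrary networks, and Section 5 hostile groups. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Basic Concepts and Known Results

### 2.1 The Setting

The voters $1,\ldots,N$ are partitioned into non-empty groups $G_1,\ldots,G_M$ of sizes $N_1,\ldots,N_M$. Voter $j$ casts the vote $X_j\in\{-1,1\}$.

**Definition 1.** The *margin* of group $\lambda$ is $S_\lambda:=\sum_{j\in G_\lambda}X_j$, and the *popular vote* is $S:=\sum_\lambda S_\lambda$. Under the majority rule, the representative of group $\lambda$ votes $\chi_\lambda:=\operatorname{sgn}S_\lambda$, where $\operatorname{sgn}0=0$.

A tied group thus abstains. In [12] a tie counts as 'nay', which in finite populations creates a bias that accumulates with $M$. The two conventions agree when all $N_\lambda$ are odd.

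### 2.2 Democracy Deficit and Mean Margin Weights

**Definition 2.** The *democracy deficit* and the *relative deficit* of the weights $w\in\mathbb R^M$ are
$$\Delta(w):=\mathbb E\Big(S-\sum_\lambda w_\lambda\chi_\lambda\Big)^2,\qquad \delta(w):=\frac{\Delta(w)}{\mathbb E S^2}.$$

If $\delta(w)\le1-\theta$ with $\theta>0$, the correlation between the council vote and the popular vote is at least $\sqrt\theta$.

**Definition 3.** Let $\mu_\lambda:=\mathbb E|S_\lambda|$, $\sigma_\lambda^2:=\mathbb ES_\lambda^2$ and $p_\lambda:=\mathbb P(S_\lambda\ne0)$. The *mean margin weight* and the *efficiency* of group $\lambda$ are
$$w^*_\lambda:=\frac{\mu_\lambda}{p_\lambda},\qquad \theta_\lambda:=\frac{\mu_\lambda^2}{p_\lambda\sigma_\lambda^2}\in(0,1].$$
We write $Y:=\sum_\lambda w^*_\lambda\chi_\lambda$ for the corresponding council vote.

All expectations are taken in the full interacting model. For odd $N_\lambda$, we simply have $w_\lambda^*=\mathbb E|S_\lambda|$.

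### 2.3 Positively Coupled Voters

**Definition 4.** A *ferromagnetic* voting measure is a probability measure on $\{-1,1\}^N$ of the form
$$\mathbb P(x)=Z^{-1}\exp\Big(\sum_{j<k}K_{jk}x_jx_k\Big),\qquad K_{jk}=K_{kj}\ge0.$$
It is *margin-coupled* if $K_{jk}$ depends only on the groups of $j$ and $k$ whenever these groups differ. It is *mean-field* if $K_{jk}$ depends only on the groups of $j$ and $k$ for all $j\neq k$.

The model of [12] with coupling matrix $(J_{\lambda\nu})$ has $K_{jk}=J_{\lambda\nu}/\sqrt{N_\lambda N_\nu}$ for $j\in G_\lambda$ and $k\in G_\nu$. It is a ferromagnetic mean-field measure whenever all $J_{\lambda\nu}\ge0$. We do not need the matrix to be positive semi-definite.

### 2.4 Independent Groups

If the groups are independent, the cross terms in $\Delta$ vanish. For $w_\lambda=t_\lambda w_\lambda^*$, this leaves
$$\Delta(w)=\sum_\lambda\big(1-t_\lambda(2-t_\lambda)\theta_\lambda\big)\sigma_\lambda^2.\tag{1}$$
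Hence $w^*$ is optimal, which is the result of [9], and $\delta(w^*)$ is a weighted average of the numbers $1-\theta_\lambda$.

## 3 Groups Coupled Through Their Margins

### 3.1 Reduction to Single Groups

When groups interact, their errors $S_\lambda-w_\lambda\chi_\lambda$ are correlated, and the $M(M-1)$ cross terms can dominate the deficit. Nevertheless, (1) survives as an inequality.

**Theorem 5.** *Let $\mathbb P$ be ferromagnetic and margin-coupled. Then, for all $\lambda,\nu$,*
$$\theta_\lambda\,\mathbb E(S_\lambda S_\nu)\le w_\lambda^*\,\mathbb E(\chi_\lambda S_\nu)\le\mathbb E(S_\lambda S_\nu).\tag{2}$$
*If $w_\lambda=t_\lambda w^*_\lambda$ with $0\le t_\lambda\le2$, then*
$$\Delta(w)\le\sum_\lambda\big(1-t_\lambda(2-t_\lambda)\theta_\lambda\big)\,\mathbb E(S_\lambda S).\tag{3}$$

*Proof.* See Section A.2. ∎

The numbers $\mathbb E(S_\lambda S)$ are non-negative and add up to $\mathbb ES^2$. Therefore
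$$\delta(w^*)\le1-\min_\lambda\theta_\lambda .$$
The council represents the union at least as well as the least efficient representative represents their own group. It remains to bound $\theta_\lambda$, bearing in mind that the distribution of $S_\lambda$ is shaped by all the other groups.

### 3.2 Mean-Field Groups

**Theorem 6.** *For every ferromagnetic mean-field measure, $\theta_\lambda\ge2/\pi$ for all $\lambda$, and hence*
$$\delta(w^*)\le1-\frac2\pi.$$
*For each $M$, the supremum of $\min_w\delta(w)$ over these measures, with arbitrary group sizes, equals $1-2/\pi$.*

*Proof.* The bound on $\theta_\lambda$ is proved in Section A.3. For independent voters, $\theta_\lambda\to2/\pi$ as $N_\lambda\to\infty$ by the central limit theorem. Sharpness now follows from (1). ∎

In this class, large groups of independent voters are therefore the hardest to represent. No pattern of positive couplings, whether weak, critical or strong, can push the correlation between $Y$ and $S$ below $\sqrt{2/\pi}\approx0.798$.

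### 3.3 Networks Within Groups

We now let each group have an arbitrary internal structure, for example a lattice, a set of parties or a few opinion leaders.

**Theorem 7.** *For every ferromagnetic margin-coupled measure,*
$$\delta(w^*)\le\frac12.$$
*For each $M$, the supremum of $\min_w\delta(w)$ over these measures, with arbitrary group sizes, equals $1/2$.*

*Proof.* Inequality (10) in Section A.4 gives $\theta_\lambda\ge1/2$, and Theorem 5 applies.

For sharpness, take independent groups, each made up of two mutually independent blocs of $n$ and $n+1$ voters. Let the coupling inside the blocs tend to infinity. In the limit, $|S_\lambda|$ equals $1$ or $2n+1$ with equal probability, so $\theta_\lambda=(n+1)^2/((n+1)^2+n^2)$. Now use (1) and let $n\to\infty$. ∎

### 3.4 Consequences

**Corollary 8.** *Let $\mathbb P$ be ferromagnetic and margin-coupled. Set $\theta=2/\pi$ if $\mathbb P$ is mean-field, and $\theta=1/2$ otherwise.*

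1. *If $|w_\lambda-w_\lambda^*|\le\varepsilon w_\lambda^*$ for all $\lambda$, where $0\le\varepsilon\le1$, then $\delta(w)\le1-(1-\varepsilon^2)\theta$.*
2. *If all $N_\lambda$ are odd, the weights $w_\lambda=\sqrt\theta\,\sigma_\lambda$ satisfy $\delta(w)\le1-\theta$.*
3. *For every group $\nu$, we have $\theta\,\mathbb E(S_\nu S)\le\mathbb E(S_\nu Y)\le\mathbb E(S_\nu S)$.*
4. *We have $\mathbb E(S\operatorname{sgn}Y)\ge(\theta^{3/2}/\sqrt3)\,\mathbb E|S|$.*

*Proof.* See Section A.2. ∎

By part 1, errors in estimating the weights affect the guarantee only to second order.

Part 2 is a square root law for interacting voters. If $\rho_\lambda$ is the average correlation between two distinct members of group $\lambda$, these weights are proportional to
$$\sqrt{N_\lambda\big(1+(N_\lambda-1)\rho_\lambda\big)}.$$

Part 3 says that every group keeps a fixed share of its covariance with the popular vote.

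Part 4 concerns the binary decision. The product $S\operatorname{sgn}Y$ is the number of voters who agree with the council minus the number who disagree, which is the quantity behind the mean majority deficit of [4]. On average, the council achieves more than 29% of what a referendum would in the mean-field case, and more than 20% otherwise. We do not claim that these two figures are optimal.

## 4 Networks Across Group Boundaries

In this section, $\mathbb P$ is an arbitrary ferromagnetic measure, so the partition need not be related to the network in any way.

### 4.1 Failure of the Majority Rule

**Proposition 9.** *For every $M$ and $\varepsilon>0$, there is a ferromagnetic measure with $M$ groups of equal odd size such that every real function $f$ satisfies*
$$\mathbb E\big(S-f(\chi_1,\ldots,\chi_M)\big)^2\ge\Big(\frac M{M+1}-\varepsilon\Big)\mathbb ES^2.$$

*Proof.* Give each group $2n+1$ voters, of whom $n+1$ form a local bloc. The remaining $nM$ voters form one bloc spread over all groups. Couple only voters in the same bloc, and let this coupling tend to infinity. In the limit,
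$$\chi_\lambda=\epsilon_\lambda,\qquad S=(n+1)\sum_{\lambda=1}^M\epsilon_\lambda+nM\epsilon_0,$$
with independent fair signs $\epsilon_0,\ldots,\epsilon_M$. The best $f$ is $\mathbb E(S\mid\chi_1,\ldots,\chi_M)$. Its relative error converges to $M/(M+(1+1/n)^2)$. Take $n$ large. ∎

Here a cohesive minority is outvoted in every group, although for large $M$ it almost always decides the referendum. No choice of weights can help, so the instructions given to the representatives must change.

### 4.2 A Correlation Inequality

For each group, define
$$\psi_\lambda(s):=\operatorname{sgn}(s)\,\mathbb E\min\big(|s|,|S_\lambda|\big),\qquad s\in\mathbb R.$$
Both $\psi_\lambda(s)$ and $s-\psi_\lambda(s)$ are odd and non-decreasing in $s$, and $|\psi_\lambda|\le\mu_\lambda$.

**Theorem 10.** *For every ferromagnetic measure, every group $\lambda$ and every voter $j$, inside or outside that group,*
$$\tfrac12\,\mathbb E(X_jS_\lambda)\le\mathbb E\big(X_j\psi_\lambda(S_\lambda)\big)\le\mathbb E(X_jS_\lambda).\tag{4}$$

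*Proof.* See Section A.4. ∎

The upper bound is attained by a group of one voter. The lower bound is attained by a group of two independent voters, one of whom is $j$. In that example, no other function bounded by $\mu_\lambda$ does better. The example of Proposition 9 shows that the majority vote $\mu_\lambda\chi_\lambda$ satisfies no such lower bound with a positive constant.

### 4.3 Abstention and Approval Thresholds

We realise $\psi_\lambda(S_\lambda)$ as an average vote by drawing a threshold at random, a device known in signal processing as dithering [19].

Let $Q_\lambda$ have the density $q\mapsto\mathbb P(|S_\lambda|>q)/\mu_\lambda$ on $(0,\infty)$, and let $T_\lambda$ be $Q_\lambda$ multiplied by a fair sign. The $Q_\lambda$ and the signs are independent of each other and of the votes. Define
$$\hat\chi_\lambda:=\operatorname{sgn}(S_\lambda)\,\mathbf 1\{|S_\lambda|>Q_\lambda\},\qquad 
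\xi_\lambda:=\begin{cases}1,&S_\lambda>T_\lambda,\\-1,&\text{otherwise.}\end{cases}$$
Under the first rule, a representative abstains unless the margin exceeds the *abstention threshold* $Q_\lambda$. Under the second, there are no abstentions, and an 'aye' requires a margin above the *approval threshold* $T_\lambda$, which may be negative.

**Theorem 11.** *For every ferromagnetic measure and every partition into groups, the following hold.*

1. *The council vote $\hat Y:=\sum_\lambda\mu_\lambda\hat\chi_\lambda$ satisfies $\mathbb E(S-\hat Y)^2\le\frac12\mathbb ES^2$. Moreover, for every voter $j$,*
$$\tfrac12\,\mathbb E(X_jS)\le\mathbb E(X_j\hat Y)\le\mathbb E(X_jS).$$
2. *We have $\mathbb E\big(S-\frac23\sum_\lambda\mu_\lambda\xi_\lambda\big)^2\le\frac23\mathbb ES^2$.*
3. *Each of the two bounds on the deficit also holds for some deterministic choice of thresholds, which may depend on $\mathbb P$.*

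*Proof.* See Section A.5. ∎

Under the first rule, no drawing of borders can deprive any voter of more than half of their covariance with the popular vote. This includes the members of the scattered minority in Proposition 9.

## 5 Hostile Groups

The sign condition in Theorem 6 cannot be replaced by the positive semi-definiteness assumed in [12].

**Proposition 12.** *In the model of [12], let $M=2$, $N_1=N_2=3$, $J_{11}=J_{22}=\beta>0$ and $J_{12}=-\beta$. Then every real function $f$ satisfies*
$$\mathbb E\big(S-f(\chi_1,\chi_2)\big)^2\ge\big(1-576\,e^{-2\beta}\big)\,\mathbb ES^2.$$

*Proof.* A configuration has probability $Z^{-1}\exp(\beta(S_1-S_2)^2/6)$. The map $(S_1,S_2)\mapsto(-S_2,-S_1)$ preserves the distribution and reverses $S$. It leaves $(\chi_1,\chi_2)$ unchanged when $\chi_1\ne\chi_2$. Hence $\mathbb E(S\mid\chi_1,\chi_2)=0$ on that event.

If $\chi_1=\chi_2$, then $|S_1-S_2|\le2$. There are $64$ configurations and $|S|\le6$, so
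$$\mathbb E\big[\mathbb E(S\mid\chi_1,\chi_2)^2\big]\le36\cdot64\,e^{2\beta/3}/Z.$$
On the other hand, $\mathbb ES^2\ge4\,\mathbb P(S_1=3,S_2=-1)\ge4e^{8\beta/3}/Z$. Since the conditional expectation is the best $f$, the claim follows. ∎

## 6 Conclusion

The exact optimal weights of interacting groups depend on the details of the interaction. A sharp guarantee does not require those details. For positively coupled voters whose groups interact through their margins, the mean margin weights attain the best possible worst-case relative deficit. It is $1-2/\pi$ for mean-field groups and $1/2$ for arbitrary internal networks. Full knowledge of the couplings would not improve either constant.

When individual ties cross borders, the majority rule inside the groups becomes the obstacle. For non-negative couplings, thresholds remove it.

We have not determined the best constants for councils with thresholds. Nor have we bounded the probability that the council contradicts the referendum, the alternative criterion suggested in [12].

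## A Appendix

### A.1 Results Used

'Increasing' means non-decreasing in each argument. For $K_{jk}\ge0$ and $h\in\mathbb R^N$, let $\langle\cdot\rangle_h$ denote the expectation under the measure proportional to $\exp(\sum_{j<k}K_{jk}x_jx_k+\sum_jh_jx_j)$. Thus $\mathbb E=\langle\cdot\rangle_0$.

* **FKG inequality** [5]. Increasing functions are non-negatively correlated under $\langle\cdot\rangle_h$. Hence $\langle f\rangle_h$ is increasing in $h$ if $f$ is increasing, and $\mathbb E(fg)\ge0$ if $f$ and $g$ are odd and increasing.
* **GHS inequality** [6]. If all $h_j\ge0$, then $\partial^2\langle x_l\rangle_h/\partial h_j\partial h_k\le0$ for all $j,k,l$.
* **Lee–Yang theorem** [14, 16]. If $\operatorname{Re}z_j>0$ for all $j$, then $\mathbb E\exp(\sum_jz_jX_j)\ne0$.
* **Fourth moment bound** [13, 17]. We have $\mathbb ES^4\le3(\mathbb ES^2)^2$.
* **Pick's theorem** [2]. If $H$ is holomorphic on the upper half-plane and $\operatorname{Im}H\ge0$, then the kernel $(H(z)-\overline{H(\zeta)})/(z-\bar\zeta)$ is positive semi-definite.

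We also use Chebyshev's inequality: two increasing functions of one real random variable are non-negatively correlated.

Throughout, $R:=|S_\lambda|$ for the group under consideration.

### A.2 Proof of Theorem 5 and Corollary 8

Fix $\lambda$. A voter $j\notin G_\lambda$ has the same coupling $\kappa_j\ge0$ to all members of $G_\lambda$. Given $S_\lambda=s$, the voters outside $G_\lambda$ therefore form a ferromagnet in the fields $h_j=s\kappa_j$.

Let $F$ be an odd increasing function of $(S_1,\ldots,S_M)$. By the FKG inequality, $g(s):=\mathbb E(F\mid S_\lambda=s)$ is increasing, and by symmetry it is odd. Since $w_\lambda^*=\mathbb E(R\mid R>0)$, Chebyshev's inequality gives
$$\mathbb E\big((S_\lambda-w_\lambda^*\chi_\lambda)F\big)=p_\lambda\,\mathbb E\big((R-w^*_\lambda)\,g(R)\mid R>0\big)\ge0.\tag{5}$$
The choice $F=S_\nu$ proves the upper bound in (2). Summing (5) over $\lambda$ gives
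$$\mathbb E(YF)\le\mathbb E(SF).\tag{6}$$

For the lower bound, let $m(s):=\mathbb E(S_\nu\mid S_\lambda=s)$. If $\nu=\lambda$, then $m(s)=s$. If $\nu\ne\lambda$, the fields $s\kappa_j$ define $m(s)$ for all real $s$, and $m$ is concave on $[0,\infty)$ by the GHS inequality. In both cases $m(0)=0$, so $m(r)/r$ is non-increasing for $r>0$.

Apply Chebyshev's inequality to $r$ and $-m(r)/r$ under the probability distribution $r\,\mathbb P(R=r)/\mu_\lambda$. This yields
$$\frac{\mathbb E\big(R\,m(R)\big)}{\mu_\lambda}\le\frac{\sigma_\lambda^2}{\mu_\lambda}\cdot\frac{\mathbb E\,m(R)}{\mu_\lambda}.$$
Here $\mathbb E(R\,m(R))=\mathbb E(S_\lambda S_\nu)$ and $\mathbb E\,m(R)=\mathbb E(\chi_\lambda S_\nu)$. As $\theta_\lambda=w_\lambda^*\mu_\lambda/\sigma_\lambda^2$, the lower bound in (2) follows.

To prove (3), put $Y_\lambda:=w_\lambda^*\chi_\lambda$. The FKG inequality gives $\mathbb E(Y_\lambda Y_\nu)\ge0$. Using $2t_\lambda t_\nu\le t_\lambda^2+t_\nu^2$, and then (6) with $F=Y_\lambda$, we obtain
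$$\mathbb E\Big(\sum_\lambda t_\lambda Y_\lambda\Big)^2\le\sum_\lambda t_\lambda^2\,\mathbb E(Y_\lambda Y)\le\sum_\lambda t_\lambda^2\,\mathbb E(Y_\lambda S).$$
Hence
$$\Delta(w)\le\mathbb ES^2-\sum_\lambda t_\lambda(2-t_\lambda)\,\mathbb E(Y_\lambda S).$$
By (2), $\mathbb E(Y_\lambda S)\ge\theta_\lambda\mathbb E(S_\lambda S)$. This proves Theorem 5. ∎

For Corollary 8, we use the bound $\theta_\lambda\ge\theta$, which is proved independently in Sections A.3 and A.4.

1. We have $t_\lambda(2-t_\lambda)\ge1-\varepsilon^2$ in (3).
2. Here $t_\lambda=\sqrt{\theta/\theta_\lambda}\le1$, so $t_\lambda(2-t_\lambda)\theta_\lambda=2\sqrt{\theta\theta_\lambda}-\theta\ge\theta$.
3. Sum (2) over $\lambda$.
4. Let $\sigma^2:=\mathbb ES^2$ and $b:=\mathbb E(SY)$. By part 3, $b\ge\theta\sigma^2$. By (6), $\mathbb EY^2\le b$ and $\mathbb E|Y|\le\mathbb E(S\operatorname{sgn}Y)$. Hölder's inequality gives
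$$b\le(\mathbb E|Y|)^{1/2}(\mathbb EY^2)^{1/4}(\mathbb ES^4)^{1/4}.$$
With the fourth moment bound, $\mathbb E|Y|\ge b^{3/2}/(\sqrt3\,\sigma^2)\ge\theta^{3/2}\sigma/\sqrt3$. Finally, $\sigma\ge\mathbb E|S|$. ∎

### A.3 Proof of Theorem 6

Let $n:=N_\lambda$, and let $\Lambda$ be the set of positive integers with the parity of $n$. For $r\in\Lambda$, put $P(r):=\mathbb P(R=r\mid R>0)$. Then
$$\theta_\lambda=\Big(\sum_r rP(r)\Big)^2\Big/\sum_r r^2P(r).$$
If $n\le2$, then $\theta_\lambda=1$, so assume $n\ge3$.

*Step 1: $\log P(r)$ is a concave function of $r^2$.* For $r\le n$,
$$P(r)\propto\binom n{(n+r)/2}\,e^{\kappa r^2/2}\,Z(r).$$
Here $\kappa$ is the coupling inside $G_\lambda$, and $Z(r)$ is the partition function of the other voters in the fields $r\kappa_j$. The logarithm of the exponential factor is linear in $r^2$.

The derivative $(\log Z)'(r)=\sum_j\kappa_j\langle x_j\rangle$ vanishes at $0$ and is concave for $r\ge0$ by the GHS inequality. Thus $(\log Z)'(r)/r$ is non-increasing, which means that $\log Z$ is concave in $r^2$.

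For the logarithm of the binomial coefficient, the slope between $r^2$ and $(r+2)^2$, where $r+2\le n$, is
$$\frac1{4(r+1)}\log\frac{n-r}{n+r+2}=-\frac{\operatorname{artanh}x}{2(n+1)x},\qquad x=\frac{r+1}{n+1}.$$
This decreases with $r$. Setting $\log P(r)=-\infty$ for $r>n$ preserves concavity.

*Step 2: reduction to a discrete Gaussian.* We use the standard technique of crossing densities (see, for example, [3]). By continuity, there is an $a>0$ for which the distribution $P_a(r)\propto e^{-ar^2}$ on $\Lambda$ has the same second moment as $P$.

By Step 1, the non-empty finite set $\{P\ge P_a\}$ has the form $\Lambda\cap[r_1,r_2]$ with $r_1,r_2\in\Lambda$. Therefore
$$0\ge\sum_{r\in\Lambda}(r-r_1)(r-r_2)\big(P(r)-P_a(r)\big)=-(r_1+r_2)\sum_{r\in\Lambda}r\big(P(r)-P_a(r)\big).$$
So the mean of $P$ is at least that of $P_a$.

Let $W$ take values in $n+2\mathbb Z$ with $\mathbb P(W=s)\propto e^{-as^2}$, and let $p_0:=\mathbb P(W=0)$. It remains to show that
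$$\frac{(\mathbb E|W|)^2}{1-p_0}\ge\frac2\pi\,\mathbb EW^2.\tag{7}$$

*Step 3: a bound on the odd integers.* Put $U:=W$ if $n$ is odd. If $n$ is even, put $U:=W+\epsilon$ with an independent fair sign $\epsilon$. In both cases $U$ takes odd values. Let $y:=e^{-4a}$. Jacobi's product formulas for $\vartheta_2$ and $\vartheta_3$ [21, §21.3] give
$$\mathbb E\cos(tU)=\cos t\,\prod_l\frac{1+2y^l\cos2t+y^{2l}}{(1+y^l)^2}=\cos t\,\prod_l\big(1-c_l\sin^2t\big).$$
Here $c_l=4y^l/(1+y^l)^2\in(0,1)$. The index $l$ runs over the positive even integers if $n$ is odd, and over the positive odd integers if $n$ is even.

Expanding at $t=0$ gives $\tau^2:=\mathbb EU^2=1+2\sum_lc_l$. For $u=\sin t$ with $0\le t\le\pi/2$, it follows that
$$\mathbb E\cos(tU)=\sqrt{1-u^2}\,\prod_l(1-c_lu^2)\le e^{-\tau^2u^2/2}.$$

For odd $k>0$, we have $\int_0^{\pi/2}\frac{\sin kt}{\sin t}\,dt=\frac\pi2$. Integration by parts turns this into
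$$k=\frac2\pi\Big(1+\int_0^{\pi/2}(1-\cos kt)\,\frac{\cos t}{\sin^2t}\,dt\Big).$$
Set $k=|U|$, take expectations, substitute $u=\sin t$, and write $1=\int_1^\infty u^{-2}du$. The result is
$$\mathbb E|U|\ge\frac2\pi\int_0^\infty\frac{1-e^{-\tau^2u^2/2}}{u^2}\,du=\sqrt{\frac2\pi}\;\tau.\tag{8}$$
For odd $n$, this is (7).

*Step 4: even $n$.* Now $\mathbb E|U|=\mathbb E|W|+p_0$ and $\tau^2=\mathbb EW^2+1$. By (8) and the Cauchy–Schwarz inequality,
$$\frac2\pi\big(\mathbb EW^2+1\big)\le\big(\mathbb E|W|+p_0\big)^2\le\frac{(\mathbb E|W|)^2}{1-p_0}+p_0.$$
This gives (7) if $p_0\le2/\pi$.

If $p_0>2/\pi$, then $1+2y\le1/p_0<\pi/2$, so $y<0.3$. Given $W\ne0$, the variable $|W|/2$ has mean at least $1$ and second moment at most $\sum_{k\ge1}k^2y^{k^2-1}<1.2<\pi/2$. Again (7) follows. ∎

### A.4 Proof of Theorem 10

The upper bound is the FKG inequality for $X_j$ and $S_\lambda-\psi_\lambda(S_\lambda)$.

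For the lower bound, we express the location of the Lee–Yang zeros as the positivity of a Bézout form, a classical idea of Hermite (see [15]). We then evaluate this form at the sign function. Put
$$\varphi(t):=\mathbb E\cos(tS_\lambda),\qquad u(t):=\mathbb E\big(X_j\sin(tS_\lambda)\big).$$
By symmetry, $\mathbb Ee^{itS_\lambda}=\varphi(t)$ and $\mathbb E(X_je^{itS_\lambda})=iu(t)$ for all complex $t$.

**Lemma 13.** *The kernel*
$$L(s,t):=\frac{u(s)\varphi(t)-u(t)\varphi(s)}{s-t},\qquad s,t\in\mathbb R,$$
*extended continuously to the diagonal, is positive semi-definite.*

*Proof.* Let $A(z):=\mathbb Ee^{zS_\lambda}$ and $B(z):=\mathbb E(X_je^{zS_\lambda})$. For $\varepsilon>0$, the function $\mathbb E\exp(zS_\lambda+\zeta X_j+\varepsilon S)$ has no zeros with $\operatorname{Re}z>0$ and $\operatorname{Re}\zeta>0$, by the Lee–Yang theorem. As $\varepsilon\to0$, it converges locally uniformly to
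$$A(z)\cosh\zeta+B(z)\sinh\zeta,$$
which is positive for real arguments. By Hurwitz's theorem, the limit has no zeros in that region either. The same argument shows that $A(z)\ne0$ for $\operatorname{Re}z>0$.

For $\operatorname{Re}\zeta>0$, the function $\coth\zeta$ takes every value with positive real part except $1$. Hence $B/A$ maps the right half-plane into $\{\operatorname{Re}\ge0\}\cup\{-1\}$. The image is connected, and $B(z)/A(z)\to0$ as $z\to0$. Thus $\operatorname{Re}(B/A)\ge0$.

It follows that $H(t):=u(t)/\varphi(t)=iB(-it)/A(-it)$ is holomorphic with $\operatorname{Im}H\ge0$ in the upper half-plane. At real points where $\varphi\neq0$, it is analytic and real-valued. Letting the points in Pick's theorem tend to such real points shows that $(H(s)-H(t))/(s-t)$ is positive semi-definite there. Multiplication by $\varphi(s)\varphi(t)$ gives $L$. The zeros of $\varphi$ are isolated, so the claim extends to them by continuity. ∎

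Let $S'_\lambda$ be a copy of $S_\lambda$ that is independent of all votes. For bounded measurable $f,g:\mathbb R\to\mathbb C$, define
$$\mathcal B(f,g):=\mathbb E\Big(X_j\int_0^{S_\lambda+S'_\lambda}f(S_\lambda-x)\,\overline{g(S'_\lambda-x)}\,dx\Big),$$
where the integral is oriented. For $f(x)=e^{isx}$ and $g(x)=e^{itx}$ with $s\ne t$, the integral equals
$$\frac{e^{i(sS_\lambda-tS'_\lambda)}-e^{i(tS_\lambda-sS'_\lambda)}}{i(s-t)}.$$
So $\mathcal B(f,g)=L(s,t)$, and by continuity this also holds for $s=t$. By Lemma 13, $\mathcal B(f,f)\ge0$ for every trigonometric polynomial $f$.

Only values of $f$ on $[-N,N]$ enter $\mathcal B(f,f)$. The Fejér means of the odd square wave of period $4N$ are bounded by $1$ and converge to $\operatorname{sgn}$ on this interval. Dominated convergence yields
$$\mathbb E\big(X_j\,\Gamma(S_\lambda,S'_\lambda)\big)\ge0,\qquad \Gamma(a,b):=\int_0^{a+b}\operatorname{sgn}(a-x)\operatorname{sgn}(b-x)\,dx.\tag{9}$$

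For $a,b\ge0$, direct integration gives
$$\Gamma(a,b)=a+b-2|a-b|,\qquad\Gamma(a,-b)=b-a.$$
The average of these two values is $2\min(a,b)-a$. Since $S_\lambda'$ is symmetric and $\Gamma(-a,-b)=-\Gamma(a,b)$, we obtain
$$\mathbb E\,\Gamma(s,S'_\lambda)=2\psi_\lambda(s)-s\qquad\text{for all }s\in\mathbb R.$$
Thus (9) is the lower bound in (4). ∎

We record the consequence of summing (4) over $j\in G_\lambda$. Let $R':=|S'_\lambda|$, $V:=\min(R,R')$ and $v:=\mathbb EV^2$. Since $(R+R')V=RR'+V^2$ and $V^2\le RR'$,
$$\sigma_\lambda^2\le2\,\mathbb E\big(S_\lambda\psi_\lambda(S_\lambda)\big)=\mathbb E\big((R+R')V\big)=\mu_\lambda^2+v\le2\mu_\lambda^2.\tag{10}$$
In particular, $\theta_\lambda\ge1/2$. For independent blocs of voters, the outer inequality is Szarek's [20].

### A.5 Proof of Theorem 11

Write $\psi_\lambda$ for $\psi_\lambda(S_\lambda)$. For $r\ge0$, we have $\mu_\lambda\mathbb P(Q_\lambda<r)=\mathbb E\min(r,R)$. Given the votes, both $\mu_\lambda\hat\chi_\lambda$ and $\mu_\lambda\xi_\lambda$ therefore have mean $\psi_\lambda$, and different representatives are independent. The statement about individual voters follows by summing (4) over $\lambda$.

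For the deficits, we expand the square and compare each term with $\mathbb E(S_\lambda S_\nu)\ge0$.

*Part 1.* Let $D_\lambda:=S_\lambda-\mu_\lambda\hat\chi_\lambda$. For $\lambda\ne\nu$, the FKG inequality and (4) give
$$\mathbb E(D_\lambda D_\nu)=\mathbb E\big((S_\lambda-\psi_\lambda)(S_\nu-\psi_\nu)\big)\le\mathbb E\big((S_\lambda-\psi_\lambda)S_\nu\big)\le\tfrac12\,\mathbb E(S_\lambda S_\nu).$$
On the diagonal, $\mathbb E(\mu_\lambda\hat\chi_\lambda)^2=\mu_\lambda\mathbb EV\le(\mu_\lambda^2+v)/2$. By (10),
$$\mathbb ED_\lambda^2=\sigma_\lambda^2-(\mu_\lambda^2+v)+\mu_\lambda\mathbb EV\le\sigma_\lambda^2-\tfrac12(\mu_\lambda^2+v)\le\tfrac12\sigma_\lambda^2.$$
Summing over $\lambda$ and $\nu$ proves the bound.

*Part 2.* Let $D_\lambda:=S_\lambda-\frac23\mu_\lambda\xi_\lambda$. For $\lambda\ne\nu$, put $c:=\mathbb E(\psi_\lambda S_\nu)+\mathbb E(S_\lambda\psi_\nu)$. Then $c\ge\mathbb E(S_\lambda S_\nu)$ by (4), and $\mathbb E(\psi_\lambda\psi_\nu)\le c/2$ by the FKG inequality. Hence
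$$\mathbb E(D_\lambda D_\nu)\le\mathbb E(S_\lambda S_\nu)-\tfrac23c+\tfrac29c\le\tfrac59\,\mathbb E(S_\lambda S_\nu).$$

For the diagonal, we first show that $v\ge\sigma_\lambda^2/4$. If $\mu_\lambda^2\le\frac34\sigma_\lambda^2$, this follows from (10). Otherwise,
$$\sqrt v\ge\mathbb EV=\mu_\lambda-\tfrac12\mathbb E|R-R'|\ge\mu_\lambda-\sqrt{\tfrac12(\sigma_\lambda^2-\mu_\lambda^2)}\ge\Big(\tfrac{\sqrt3}2-\tfrac1{\sqrt8}\Big)\sigma_\lambda>\tfrac12\sigma_\lambda.$$
Using (10) again,
$$\mathbb ED_\lambda^2=\sigma_\lambda^2-\tfrac23(\mu_\lambda^2+v)+\tfrac49\mu_\lambda^2=\sigma_\lambda^2-\tfrac29(\mu_\lambda^2+v)-\tfrac49v\le\tfrac23\sigma_\lambda^2.$$
Summing over $\lambda$ and $\nu$ proves the bound.

*Part 3.* The thresholds are independent of the votes. Each of the two deficits is thus an average of deficits with fixed thresholds, and at least one choice does no worse than the average. ∎
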